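\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Recovery Guarantee for Top-Two Answers\\ and Confusion Probability in Multi-Choice Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowdsourced multi-choice tasks often have one wrong answer that attracts even careful workers. Jeong and Chung modeled this effect and showed that a spectral algorithm finds the correct answer, the confusing answer and the confusion probability at the minimax optimal sampling rate. Their analysis rests on the Bandeira--van Handel bound for random matrices, Wedin's theorem and Bernstein's inequality. We give a short proof that needs only basic linear algebra and the inequalities of Markov and Jensen. We bound the noise by adding one task at a time to a trace exponential, observe that trimming cannot move any coordinate away from its target, and control all outputs with one exponential moment. The resulting guarantee is non-asymptotic. In a separate appendix we justify the originally printed rules for choosing the sign of the singular vector and trimming it, which the earlier analysis takes for granted.
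\end{abstract}

\section{Introduction}

Crowdsourcing platforms obtain labels by putting the same question to several workers of unknown quality. When the question has many choices, a wrong response may be a careless guess, or it may be a plausible alternative to the truth. Jeong and Chung \cite{JC} separate these two causes with the \emph{top-two model}. Each worker has a reliability, and each task has a correct answer, a confusing answer and a probability of preferring the first to the second.

Their main theorem \cite[Theorem 1]{JC} concerns a spectral algorithm. It says that on the order of $\delta^{-2}\log(K/\epsilon)$ responses per $K$-ary task suffice to find the top two answers, and the confusion probability to within $\delta$, with probability $1-\epsilon$. This number does not grow with the number of tasks, so the response matrix can be very sparse.

Sparsity is what makes the noise hard to bound. The proof in \cite[Appendix G]{JC} imports the bound of Bandeira and van Handel \cite{BvH} for this purpose. It continues with Wedin's theorem, a lemma on the norm and angle of a trimmed singular vector, and Bernstein's inequality. We show that the theorem follows from three short lemmas, each proved here from first principles. Our contributions are the following.
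\begin{itemize}
\item \emph{An elementary bound on the noise:} The theorem assumes that tasks outnumber workers by a logarithmic factor. In that regime we can bound the spectral norm by an induction over tasks. The induction step reduces to the row sums of one explicit matrix.
\item \emph{A direct analysis of the estimator:} Trimming is a coordinatewise contraction toward the target, so no calculation of norms and angles is needed. One exponential moment then bounds both the error on a given task and the average error that enters the normalization. The argument does not require the two halves of the split sample to be independent, or the other tasks to be decoded correctly.
\end{itemize}

\section{Related works}

\paragraph{Spectral methods for crowdsourcing.}
Spectral estimators for the Dawid--Skene model \cite{DS} and its special cases were studied in \cite{GKM,KOS,ZCZJ}, among others. The reduction of a $K$-ary task to binary threshold questions, followed by a low-rank approximation, is due to Karger, Oh and Shah \cite{KOS}. The model, the algorithm and the theorem considered here come from \cite{JC}. So does the order of the analysis, which goes from the noise to the singular vector and then to the individual tasks. We know of no other proof of the theorem.

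\paragraph{Norms of random matrices.}
Bounding a random sum through its trace exponential is the method of Ahlswede and Winter \cite{AW}. Oliveira \cite{Oli} used it to simplify Rudelson's bound \cite{Rud} for sums of rank-one matrices, and Cohen \cite{Coh} used it for sparse subspace embeddings. Vershynin \cite{Ver} applied Rudelson's bound to the columns of a random matrix. Our Lemma~\ref{lem:norm} belongs to this line of work. Its first step is a rank-one consequence of the Golden--Thompson inequality \cite{Gol,Tho}, which we prove directly. The usual matrix Chernoff bound would charge for the longest column, which is much longer than a typical one in our sparsest regime. We avoid that loss by keeping the column length inside the expectation. The bound of \cite{BvH} is sharper and more general, but its extra strength is not needed.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. For a nonzero vector $x$ we put $x^*=x/\|x\|$. Logarithms are natural.

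\section{Model and Problem Setup}

The model of \cite{JC} has $n$ workers, $m$ tasks and $K\ge3$ choices. Worker $i$ has reliability $p_i\in[0,1]$. Task $j$ has a correct answer $g_j\in[K]$, a confusing answer $h_j\ne g_j$ and a confusion probability $q_j\in(1/2,1]$. Let $\pi_j$ be the distribution on $[K]$ with mass $q_j$ at $g_j$ and mass $1-q_j$ at $h_j$. The $n\times m$ response matrix $A$ has independent entries with
\begin{equation}\label{eq:model}
\P(A_{ij}=a)=s\Big(p_i\pi_j(a)+\frac{1-p_i}{K}\Big)\quad(a\in[K]),\qquad \P(A_{ij}=0)=1-s.
\end{equation}
Here $s$ is the sampling probability, and $0$ marks a task that was not assigned to the worker.

\paragraph{Binary conversion.}
For $1\le k<K$, let $A^{(k)}_{ij}$ be $-1$ if $1\le A_{ij}\le k$, be $+1$ if $A_{ij}>k$, and be $0$ if $A_{ij}=0$. Define $r^{(k)}\in[-1,1]^m$ for $0\le k\le K$ by
\begin{equation}\label{eq:r}
r_j^{(k)}=\frac kK-\sum_{a\le k}\pi_j(a),\qquad\text{so that}\qquad \pi_j(k)=\frac1K-\big(r_j^{(k)}-r_j^{(k-1)}\big).
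\end{equation}

\begin{prop}[{\cite[Proposition 1]{JC}}]\label{prop:mean}
For $1\le k<K$ and all $i,j$, we have $\E A^{(k)}_{ij}=s\frac{K-2k}{K}+2sp_ir_j^{(k)}$.
\end{prop}

The proof is in Appendix~\ref{app:mean}. We keep the two standing assumptions of \cite{JC}: for some constants $\eta,\gamma\in(0,1]$,
\begin{equation}\label{eq:assume}
\|p\|\ge\eta\sqrt n\qquad\text{and}\qquad\|r^{(k)}\|\ge\gamma\sqrt m\quad(1\le k<K).
\end{equation}

\section{The Spectral Algorithm}

The algorithm of \cite{JC} uses a fraction $s_1\in(0,1]$ of the responses. Independently, each entry of $A$ is copied into a matrix $B$ with probability $s_1/2$, is copied into a matrix $C$ with probability $s_1/2$, and is otherwise left unused. All remaining entries of $B$ and $C$ are zero. Each of $B$ and $C$ then follows \eqref{eq:model} with $s$ replaced by
\[
\tau:=ss_1/2\le1/2.
\]
The two matrices have disjoint supports, so they are not independent. Our proof allows for this, and it applies equally if they are sampled independently.

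\begin{alg}[TopTwo1]\label{alg:one}
Carry out Steps 1--3 for each $1\le k<K$, and Steps 4--5 for each task $j$.
\begin{enumerate}
\item Subtract $\tau(K-2k)/K$ from every entry of $B^{(k)}$ and $C^{(k)}$ to obtain $X^{(k)}$ and $Y^{(k)}$.
\item Let $u^{(k)}$ be a leading unit left singular vector of $X^{(k)}$, signed so that $\sum_iu_i^{(k)}\ge0$. Obtain $\tilde u^{(k)}$ by zeroing the entries with $|u_i^{(k)}|>2/(\eta\sqrt n)$.
\item Put $v^{(k)}=\tau^{-1}(Y^{(k)})^\top\tilde u^{(k)}$, with $v^{(0)}=v^{(K)}=0$.
\item Let $\hat g_j$ and $\hat h_j$ be the positions $k\in[K]$ of the smallest and second smallest values of $\Delta v_j^{(k)}:=v_j^{(k)}-v_j^{(k-1)}$. Put $l_j=\frac{K}{K-2}\sum_{k\ne\hat g_j,\hat h_j}\Delta v_j^{(k)}$.
\item With $l=\frac1m\sum_{j=1}^m l_j$, output $\hat g_j$, $\hat h_j$ and $\hat q_j=1/K-\Delta v_j^{(\hat g_j)}/l$.
\end{enumerate}
\end{alg}

\begin{rem}\label{rem:rules}
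Step 2 is worded differently in \cite{JC}. There the sign makes at least half of the entries positive, and an entry is zeroed if $u_i^{(k)}>2/(\eta\sqrt n)$, without the absolute value. We call these the \emph{printed rules}. The proof in \cite{JC} does not analyze them: it takes $\ip{u^{(k)}}{p}\ge0$ as given and uses a two-sided bound on $\tilde u^{(k)}$. Step 2 above supplies exactly these two properties. Proposition~\ref{prop:printed} below covers the printed rules as well.
\end{rem}

\section{Performance Analysis}

Theorem 1 of \cite{JC} assumes that $m$ is large and $n=O(m/\log m)$. This implies that, for a constant $\kappa$,
\begin{equation}\label{eq:shape}
n\log(en)\le\kappa m.
\end{equation}
We need no other condition on the dimensions.

\begin{thm}[Performance Guarantees for Algorithm~\ref{alg:one}]\label{thm:main}
Assume \eqref{eq:assume} and \eqref{eq:shape}. There is a constant $c_0=c_0(\eta,\gamma,\kappa)$ with the following property. Let $\epsilon\in(0,1)$ and $\delta\in(0,1]$, and suppose that
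\begin{equation}\label{eq:rate}
ss_1\ge\frac{c_0}{\delta^2\|p\|^2}\log\frac K\epsilon .
\end{equation}
Then for each task $j$, with probability at least $1-\epsilon$, all of the following hold:
\begin{enumerate}
\item[(i)] $|\hat q_j-q_j|<\delta$;
\item[(ii)] $\hat g_j=g_j$, provided $\delta\le2q_j-1$;
\item[(iii)] $(\hat g_j,\hat h_j)=(g_j,h_j)$, provided $\delta\le\min\{2q_j-1,\,1-q_j\}$.
\end{enumerate}
\end{thm}

For a task with $q_j\in(1/2,1)$ and a target accuracy $\delta_1$, the choice $\delta=\min\{\delta_1,2q_j-1,1-q_j\}$ gives the two conclusions of \cite[Theorem 1]{JC}. The dependence on the gaps $2q_j-1$ and $1-q_j$ is not displayed in that statement, but its proof imposes it, and it cannot be avoided. Indeed, swapping $g_j$ and $h_j$ changes the law of $A$ by at most $n(2q_j-1)$ in total variation, and moving $h_j$ changes it by at most $n(1-q_j)$.

Because Theorem~\ref{thm:main} is non-asymptotic, it also gives the guarantee for all tasks in \cite[Corollary 1]{JC}.

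\begin{cor}\label{cor:all}
If \eqref{eq:rate} holds with $\log(mK/\epsilon)$ in place of $\log(K/\epsilon)$, then with probability at least $1-\epsilon$, statements (i)--(iii) hold for all tasks at once.
\end{cor}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:all}. It replaces the whole of \cite[Appendix G]{JC}, together with the results quoted there.

Our last result closes the gap noted in Remark~\ref{rem:rules}. Assumption \eqref{eq:assume} allows most workers to have $p_i=0$, so the printed sign rule does need an argument.

\begin{prop}[The printed rules]\label{prop:printed}
Theorem~\ref{thm:main} also holds when Step 2 follows the printed rules, with a larger $c_0(\eta,\gamma,\kappa)$, for all $m\ge m_0(\eta,\gamma,\kappa,K,\epsilon,\delta)$.
\end{prop}

The proof is in Appendix~\ref{app:printed}. It has no counterpart in \cite{JC}, and Appendix~\ref{app:main} does not depend on it.

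\section{Discussion}

We have reproved the guarantee for the spectral algorithm of \cite{JC} by elementary means. The proof explains the condition $n=O(m/\log m)$: it is used only to absorb the factor $n=\tr I$ with which the induction starts. Lemmas~\ref{lem:norm}--\ref{lem:entry} never use that $\pi_j$ has just two atoms, so they hold for arbitrary answer distributions satisfying \eqref{eq:assume}. We have not optimized the constants, and we have not revisited the second-stage estimator or the lower bounds of \cite{JC}.

\begin{thebibliography}{99}\small
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.
\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44:2479--2506, 2016.
\bibitem{Coh} M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In \emph{SODA}, 2016.
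\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.
\bibitem{DS} A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28:20--28, 1979.
\bibitem{GKM} A. Ghosh, S. Kale and P. McAfee. Who moderates the moderators? Crowdsourcing abuse detection in user-generated content. In \emph{ACM EC}, 2011.
\bibitem{Gol} S. Golden. Lower bounds for the Helmholtz function. \emph{Phys. Rev.}, 137:B1127--B1128, 1965.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{JC} H. Jeong and H. W. Chung. Recovering top-two answers and confusion probability in multi-choice crowdsourcing. In \emph{ICML}, PMLR 202, 2023. arXiv:2301.00006.
\bibitem{KOS} D. R. Karger, S. Oh and D. Shah. Efficient crowdsourcing for multi-class labeling. In \emph{ACM SIGMETRICS}, 2013.
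\bibitem{Oli} R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.}, 15:203--212, 2010.
\bibitem{Pet} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{Ros} H. P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.
\bibitem{Rud} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164:60--72, 1999.
\bibitem{Tho} C. J. Thompson. Inequality with applications in statistical mechanics. \emph{J. Math. Phys.}, 6:1812--1813, 1965.
\bibitem{Ver} R. Vershynin. Spectral norm of products of random and deterministic matrices. \emph{Probab. Theory Related Fields}, 150:471--509, 2011.
\bibitem{Wed} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.
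\bibitem{ZCZJ} Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. \emph{J. Mach. Learn. Res.}, 17, 2016.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

Summing \eqref{eq:model} over $a\le k$ gives $\P(1\le A_{ij}\le k)=s(k/K-p_ir_j^{(k)})$. Substitute this into $\E A_{ij}^{(k)}=s-2\P(1\le A_{ij}\le k)$. \qed

\section{Performance Analysis of Algorithm~\ref{alg:one}}\label{app:main}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:all}}

Lemma~\ref{lem:norm} shows that the noise is small with high probability. When it is, Lemma~\ref{lem:vector} places $\tilde u^{(k)}$ near $p^*$, and Lemma~\ref{lem:entry} bounds the error on each task. The outputs are then read off deterministically.

Put
\[
N=\tau\|p\|^2,\qquad\lambda=\eta\delta/60,\qquad\theta=\eta\lambda/5 .
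\]
Since $\log(K/\epsilon)>1$, we can choose $c_0$ so that \eqref{eq:rate} implies
\begin{equation}\label{eq:N}
\lambda^2N\ge\log(8K/\epsilon)\qquad\text{and}\qquad\theta^2\gamma^2N/9\ge2+\kappa\log(2K/\epsilon).
\end{equation}
In particular $\tau n\ge N\ge1$.

By Proposition~\ref{prop:mean}, $\E X^{(k)}=\E Y^{(k)}=2\tau p(r^{(k)})^\top$. This matrix has rank one and norm $\sigma_k=2\tau\|p\|\|r^{(k)}\|$. The noise $W^{(k)}=X^{(k)}-\E X^{(k)}$ has independent centered entries, bounded by $2$ and of variance at most $\tau$. The same is true of $Y^{(k)}-\E Y^{(k)}$. Define the event
\[
\G=\big\{\|W^{(k)}\|\le\theta\sigma_k/3\ \text{ for all }1\le k<K\big\},
\]
which is determined by $B$.

\begin{lem}[Spectral norm]\label{lem:norm}
Let $W$ be an $n\times m$ matrix with independent centered entries such that $|W_{ij}|\le2$ and $\E W_{ij}^2\le\tau$, where $\tau n\ge1$. Then
\[
\E\exp\Big(\frac{\|W\|^2}{4\tau n}\Big)\le n\,e^{2m/n}.
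\]
\end{lem}

We prove this in Section~\ref{app:norm}. The next lemma starts with the rank-one case of Wedin's argument \cite{Wed}.

\begin{lem}[Trimmed singular vector]\label{lem:vector}
On $\G$ we have $\|\tilde u^{(k)}-p^*\|\le\|u^{(k)}-p^*\|\le\theta$ for every $k$.
\end{lem}

\begin{proof}
Drop the index $k$. Choose a unit vector $w$ with $Xw=\|X\|u$. Then
\[
\sigma u-\sigma\ip{r^*}{w}p^*=Ww+(\sigma-\|X\|)u,
\]
and the right side has norm at most $2\|W\|$. So $u$ is within $2\theta/3$ of the line through $p^*$. The one of $\pm u$ having nonnegative inner product with $p^*$ is therefore within $\sqrt2\cdot2\theta/3\le\theta$ of $p^*$. Its entries have a positive sum, because $\sum_ip_i^*\ge\|p\|\ge\eta\sqrt n>\theta\sqrt n$. Hence it is the vector chosen in Step 2.

Next, $0\le p_i^*\le1/(\eta\sqrt n)$. If entry $i$ is trimmed, then $|u_i-p_i^*|\ge p_i^*=|\tilde u_i-p_i^*|$. So trimming increases the error in no coordinate.
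\end{proof}

Define the rescaled estimates and their errors by
\[
\hat r^{(k)}=\frac{v^{(k)}}{2\|p\|},\qquad\xi_j=\max_{1\le k<K}\big|\hat r_j^{(k)}-r_j^{(k)}\big|,\qquad\bar\xi=\frac1m\sum_{j=1}^m\xi_j .
\]

\begin{lem}[Entrywise error]\label{lem:entry}
For every task $j$, we have $\E\big[\mathbf 1_\G\,e^{\lambda N\xi_j}\big]\le2Ke^{\lambda^2N}$.
\end{lem}

\begin{proof}
Fix $k$ and drop it from the notation. Let $y$ be column $j$ of $Y$, and put $d=\|p\|\tilde u-p$. Since $\E y=2\tau r_jp$,
\[
2N(\hat r_j-r_j)=\ip{y-\E y}{p}+\ip{y}{d}=:S+T .
\]
The terms of $\lambda S$ are independent, centered and bounded by $1$, and their variances sum to at most $\lambda^2N$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\E e^{\pm\lambda S}\le e^{\lambda^2N}$. Thus $\E e^{\lambda|S|}\le2e^{\lambda^2N}$.

To bound $T$, condition on $B$, which fixes $d$, and suppose that $\G$ holds. Trimming gives $\lambda\|d\|_\infty\le3\lambda/\eta\le1$. Lemma~\ref{lem:vector} gives $\|d\|_1\le\sqrt n\,\|p\|\theta\le\lambda\|p\|^2/5$. Also $|y_i|\le\tau+I_i$, where $I_i$ indicates that $C_{ij}\ne0$. Given $B$, the $I_i$ are independent, with means at most $\tau/(1-\tau)\le2\tau$. Using $e^z\le1+2z$ on $[0,1]$, we get
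\[
\E\big[e^{\lambda|T|}\,\big|\,B\big]\le\prod_ie^{\tau\lambda|d_i|}\big(1+4\tau\lambda|d_i|\big)\le e^{5\tau\lambda\|d\|_1}\le e^{\lambda^2N}.
\]
By convexity, $e^{\lambda N|\hat r_j-r_j|}\le\frac12(e^{\lambda|S|}+e^{\lambda|T|})$. Take expectations on $\G$ and sum over $k$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We have $\sigma_k^2\ge4\gamma^2\tau Nm$. Lemma~\ref{lem:norm} and Markov's inequality, followed by \eqref{eq:N} and \eqref{eq:shape}, give
\[
\P(\G^c)\le Kn\exp\Big(-\frac mn\Big(\frac{\theta^2\gamma^2N}{9}-2\Big)\Big)\le Kn\,(en)^{-\log(2K/\epsilon)}\le\frac\epsilon2 .
\]
By convexity, Lemma~\ref{lem:entry} also holds with $\bar\xi$ in place of $\xi_j$. So each of the events $\G\cap\{\xi_j>2\lambda\}$ and $\G\cap\{\bar\xi>2\lambda\}$ has probability at most $2Ke^{-\lambda^2N}\le\epsilon/4$. Therefore
\begin{equation}\label{eq:good}
\P\big(\G\text{ holds and }\max\{\xi_j,\bar\xi\}\le\delta/30\big)\ge1-\epsilon .
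\end{equation}

It remains to deduce (i)--(iii) from $\max\{\xi_j,\bar\xi\}\le\delta/30$. Put $\hat\pi_j(k)=1/K-\Delta v_j^{(k)}/(2\|p\|)$. These $K$ numbers sum to $1$, and by \eqref{eq:r} each is within $2\xi_j$ of $\pi_j(k)$. The two largest sit at $\hat g_j$ and $\hat h_j$. Since $4\xi_j<\delta$, statements (ii) and (iii) follow.

Sorting two vectors does not increase their $\ell_\infty$ distance. So for every task, whether or not it is decoded correctly, $\hat\pi_j(\hat g_j)$ and $\hat\pi_j(\hat h_j)$ are within $2\xi_j$ of $q_j$ and $1-q_j$. Hence
\[
\Big|\frac{l_j}{2\|p\|}-1\Big|=\frac{K}{K-2}\,\big|1-\hat\pi_j(\hat g_j)-\hat\pi_j(\hat h_j)\big|\le12\xi_j .
\]
Averaging over tasks shows that $\hat l:=l/(2\|p\|)$ is within $12\bar\xi$ of $1$. Finally,
\[
|\hat q_j-q_j|=\frac{\big|\hat\pi_j(\hat g_j)-q_j+(q_j-1/K)(1-\hat l)\big|}{\hat l}\le\frac{2\xi_j+12\bar\xi}{1-12\bar\xi}\le\frac{7\delta}{9},
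\]
which is (i). \qed

\paragraph{Proof of Corollary~\ref{cor:all}.}
Apply Theorem~\ref{thm:main} with $\epsilon/m$ in place of $\epsilon$, and take a union bound. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

We first show that for every positive semidefinite matrix $S$ and every vector $x$,
\begin{equation}\label{eq:rankone}
\tr e^{S+xx^\top}\le\tr e^S+e^{\|x\|^2}\,x^\top e^Sx .
\end{equation}
Expand $(S+xx^\top)^\ell$ into words in $S$ and $xx^\top$. A word with $a\ge1$ factors $xx^\top$ has trace $\prod_{c=1}^ax^\top S^{b_c}x$, where $\sum_cb_c=\ell-a$. For a unit vector $x$, the numbers $x^\top S^bx$ are the moments of a nonnegative random variable. By Jensen's inequality and scaling, the product is thus at most $\|x\|^{2a-2}x^\top S^{\ell-a}x$. There are $\binom\ell a$ such words. Dividing by $\ell!$ and summing over $\ell$ and $a\ge1$ gives $\sum_{a\ge1}\frac{\|x\|^{2a-2}}{a!}\,x^\top e^Sx$, which proves \eqref{eq:rankone}.

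Now let $x$ be a column of $W/\sqrt{4\tau n}$. Then $x_i^2\le1$ and $\E x_i^2\le1/(4n)$. From $e^{x_i^2}\le1+2x_i^2\le3$ and $\E x_i=0$ we obtain
\[
\E e^{x_i^2}\le1+\frac1{2n},\qquad\big|\E x_ie^{x_i^2}\big|\le\frac1{2n},\qquad\E x_i^2e^{x_i^2}\le\frac3{4n}.
\]
Each entry of the symmetric matrix $M=\E[e^{\|x\|^2}xx^\top]$ factors over the coordinates of $x$, and $(1+\frac1{2n})^n<2$. So the diagonal entries are at most $3/(2n)$, and the others are at most $1/(2n^2)$ in absolute value. Every absolute row sum is then at most $2/n$, so $\|M\|\le2/n$. For fixed $S$, \eqref{eq:rankone} yields
\[
\E\tr e^{S+xx^\top}\le\tr e^S+\tr(e^SM)\le(1+2/n)\tr e^S .
\]
Start from $S=0$ and add the $m$ independent columns one at a time. This gives
\[
\E\exp\Big(\frac{\|W\|^2}{4\tau n}\Big)\le\E\tr\exp\Big(\frac{WW^\top}{4\tau n}\Big)\le n(1+2/n)^m\le ne^{2m/n}. \qed
\]

\section{Proof of Proposition~\ref{prop:printed}}\label{app:printed}

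We show that the printed rules select the same sign as Step 2, and that one-sided trimming changes the estimates negligibly. The idea for the sign is that a reliable worker almost always has a positive entry, while any other worker has one about half of the time or more.

Let $t=\lceil\log(12K/\epsilon)\rceil$. By enlarging $c_0$ we may assume $\tau n\ge c_1t$, where $c_1=c_1(\eta,\gamma,\kappa)$ is as large as we need. In this appendix $\lesssim$ hides constants depending only on $\eta,\gamma,\kappa$. The notation $o(1)$ refers to $m\to\infty$ with $\eta,\gamma,\kappa,K,\epsilon,\delta$ fixed, uniformly in all other parameters. By \eqref{eq:shape}, $\tau m\ge m/n\to\infty$.

Fix $k$ and drop it from the notation. We have $2\eta\gamma\tau\sqrt{nm}\le\sigma\le2\tau\sqrt{nm}$. By Lemma~\ref{lem:norm} and \eqref{eq:shape}, with probability $1-o(1)$,
\begin{equation}\label{eq:W}
\|W\|^2\le8(1+\kappa)\tau m\le\sigma^2/16 .
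\end{equation}
Put $z=Wr^*$, $D=\E[WW^\top]$ and $R=WW^\top-D$. The matrix $D$ is diagonal, with $0\le D_{ii}\le\tau m\le\sigma^2/16$, and
\begin{equation}\label{eq:gram}
XX^\top=\big(\sigma^2p^*p^{*\top}+D\big)+\sigma\big(p^*z^\top+zp^{*\top}\big)+R .
\end{equation}
Let $\bar\mu\ge\sigma^2$ be the top eigenvalue of the deterministic matrix $\sigma^2p^*p^{*\top}+D$, and let $\bar u$ be a unit eigenvector for it. Since $\sigma^2\ip{p^*}{\bar u}^2\ge\bar\mu-\|D\|$, we can choose its sign so that $\ip{p^*}{\bar u}\ge3/4$. The equation $(\bar\mu-D_{ii})\bar u_i=\sigma^2\ip{p^*}{\bar u}p_i^*$ then gives $0\le\bar u_i\le2/(\eta\sqrt n)$.

\paragraph{Two sums over tasks.}
Let $w_j$ be column $j$ of $W$. For $b\ge2$,
\[
\sum_i\E|W_{ij}|^b\le2^b\tau n\qquad\text{and}\qquad\sum_i\E\big|\sqrt n\,\bar u_iW_{ij}\big|^b\le(4/\eta)^b\tau n .
\]
As $\tau n\ge1$, Lemma~\ref{lem:moment} bounds every moment of $\|w_j\|/\sqrt{\tau n}$ and of $\ip{w_j}{\bar u}/\sqrt\tau$ in terms of its order and $\eta$. Now
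\[
z=\sum_jr_j^*w_j,\qquad R\bar u=\sum_j\big(\ip{w_j}{\bar u}w_j-\E[\ip{w_j}{\bar u}w_j]\big),
\]
and $|r_j^*|\le1/(\gamma\sqrt m)$. So each of $z/\sqrt{\tau n}$ and $R\bar u/\sigma$ has the form $m^{-1/2}\sum_j\zeta_j$, where the $\zeta_j$ are independent and centered and $\E\|\zeta_j\|^b\le M_b$ for constants $M_b=M_b(\eta,\gamma)\ge1$.

Apply Lemma~\ref{lem:moment} to the moment of order $2t$ of such a sum. The partitions into pairs contribute at most $(2tM_2)^t$. The others have fewer than $t$ blocks and contribute $o(1)$. By Markov's inequality, with probability at least $1-2e^{-t}-o(1)$,
\begin{equation}\label{eq:sums}
\|z\|\lesssim\sqrt{t\tau n}\qquad\text{and}\qquad\|R\bar u\|\lesssim\sqrt t\,\sigma .
\end{equation}

\paragraph{The singular vector.}
Suppose that \eqref{eq:W} and \eqref{eq:sums} hold. We use the residual argument of Davis and Kahan \cite{DK}. By \eqref{eq:gram}, $\|(XX^\top-\bar\mu I)\bar u\|\lesssim\sigma\sqrt{t\tau n}$. Since $X-W$ has rank one, all eigenvalues of $XX^\top$ except the largest are at most $\sigma^2/16$, whereas $\bar\mu\ge\sigma^2$. Expanding $\bar u$ in an eigenbasis shows that the leading unit eigenvector $u$, signed so that $\ip{u}{\bar u}\ge0$, satisfies
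\begin{equation}\label{eq:close}
\|u-\bar u\|\lesssim\sqrt{t\tau n}/\sigma\lesssim\sqrt{t/(\tau m)}=o(1).
\end{equation}
For large $m$ this gives $\ip{p^*}{u}\ge1/2$. On $\G$, Lemma~\ref{lem:vector} therefore identifies $u$ as the vector chosen in Step 2. Since $\|R\|\lesssim\tau m$, we also have
\[
\|Ru\|\le\|R\bar u\|+\|R\|\,\|u-\bar u\|\lesssim\sqrt t\,\sigma+\sqrt{t\tau m}\lesssim\sqrt t\,\sigma .
\]

\paragraph{The sign rule.}
Let $\mu=\|X\|^2\ge9\sigma^2/16>D_{ii}$. Put $\rho=Ru/(\sigma\ip{p^*}{u})$, so that $\|\rho\|\lesssim\sqrt t$. By \eqref{eq:gram}, row $i$ of $XX^\top u=\mu u$ reads
\[
\frac{\mu-D_{ii}}{\sigma\ip{p^*}{u}}\,u_i=\Big(\sigma+\frac{\ip{z}{u}}{\ip{p^*}{u}}\Big)p_i^*+z_i+\rho_i .
\]
The coefficient of $p_i^*$ is at least $\sigma/2$, because $\|z\|\le\|W\|\le\sigma/4$. Let $\alpha=\eta^2/12$. Then $u_i>0$ whenever $|\rho_i|\le\alpha\sqrt\tau$ and the event
\[
F_i=\{z_i+\sigma p_i^*/2>\alpha\sqrt\tau\}
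\]
occurs. The first condition fails for at most $\|\rho\|^2/(\alpha^2\tau)\le\alpha n$ indices, if $c_1$ is large.

We count the events $F_i$ without any conditioning. They are independent, since $F_i$ depends only on row $i$ of $W$. Each $W_{ij}$ has variance between $\tau-\tau^2\ge\tau/2$ and $\tau$, so $z_i$ has variance in $[\tau/2,\tau]$. Its summands are bounded by $2/(\gamma\sqrt m)=o(\sqrt\tau)$. The Berry--Esseen inequality gives
\[
\P(F_i)\ge1-\Phi(\sqrt2\,\alpha)-o(1)\ge1/2-\alpha-o(1)\qquad\text{for every }i.
\]
If $p_i\ge\eta/2$, then $\sigma p_i^*/2\ge\eta\gamma\tau\sqrt m/2$, and Chebyshev's inequality gives $\P(F_i)=1-o(1)$. By \eqref{eq:assume} there are at least $3\eta^2n/4=9\alpha n$ such workers. Hence $\sum_i\P(F_i)\ge(1/2+3\alpha)n$ for large $m$.

By Hoeffding's inequality, at least $(1/2+2\alpha)n$ of the $F_i$ occur, except with probability $e^{-2\alpha^2n}\le e^{-t}$. In that case more than half of the entries of $u$ are positive, so the printed rule selects $u$.

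\paragraph{One-sided trimming.}
The printed rule now produces $\tilde u+f$, where $f$ retains the entries of $u$ below $-2/(\eta\sqrt n)$ and is zero elsewhere. As $\bar u\ge0$, \eqref{eq:close} gives $\|f\|\le\|u-\bar u\|=o(1)$. All events used so far are determined by $B$, and $\E[|Y_{ij}|\mid B]\le3\tau$. So adding $f$ changes each $\hat r_j$ by an amount whose conditional mean absolute value is at most
\[
\frac{3\tau\|f\|_1}{2\tau\|p\|}\le\frac{2\|f\|}{\eta}=o(1).
\]

Take a union bound over $k$ and apply Markov's inequality. On $\G$, passing to the printed rules changes $\xi_j$ and $\bar\xi$ by at most $\delta/60$, outside an event of probability $3Ke^{-t}+o(1)\le\epsilon/4+o(1)$. Combine this with \eqref{eq:good}, applied with $\delta/2$ and $\epsilon/2$. For large $m$, the printed rules give $\max\{\xi_j,\bar\xi\}\le\delta/30$ with probability at least $1-\epsilon$. The deterministic part of the proof of Theorem~\ref{thm:main} then yields (i)--(iii). \qed

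\section{Useful Inequalities}

The following facts are used only in Appendix~\ref{app:printed}. The first is the standard expansion behind moment inequalities of Rosenthal type \cite{Ros}.

\begin{lem}\label{lem:moment}
Let $\zeta_1,\zeta_2,\dots$ be finitely many independent, bounded, centered random vectors in a Euclidean space. For every integer $\ell\ge1$,
\[
\E\Big\|\sum_j\zeta_j\Big\|^{2\ell}\le\sum_{\mathcal P}\prod_{b\in\mathcal P}\sum_j\E\|\zeta_j\|^{|b|},
\]
where $\mathcal P$ runs over the partitions of $[2\ell]$ into blocks of size at least two.
\end{lem}

\begin{proof}
Expand the left side into terms $\prod_{a=1}^\ell\ip{\zeta_{j_{2a-1}}}{\zeta_{j_{2a}}}$, and partition the $2\ell$ positions according to which indices coincide. A term in which some index occurs only once has mean zero. In every other term, bound each inner product by the product of the norms and use independence.
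\end{proof}

\paragraph{Berry--Esseen \cite[Chapter V]{Pet}.}
Let $Z$ be a sum of independent centered variables, each bounded by $b$ in absolute value, and let $V>0$ be its variance. Then $|\P(Z\le x\sqrt V)-\Phi(x)|\le cb/\sqrt V$ for all $x$, where $\Phi$ is the standard normal distribution function and $c$ is an absolute constant.

\paragraph{Hoeffding \cite{Hoe}.}
If $Z$ is a sum of $n$ independent variables with values in $[0,1]$, then $\P(Z\le\E Z-\alpha n)\le e^{-2\alpha^2n}$ for all $\alpha>0$.

\end{document}
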